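# Local Minima of Multi-Task Subspace Segmentation on Dependent Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace segmentation asks for a partition of data points according to the linear subspaces that contain them. The multi-task subspace clustering (MTSC) objective of Wang et al. (2015) has two guarantees in the limit of a vanishing noise parameter. Its stationary points make no false connections when the subspaces are independent, and with strong task coupling its global minima are correct on generic data. We show that the first guarantee breaks down at the first linear dependence. On every noiseless self-expressive data set from dependent subspaces, sufficiently strong coupling traps continuous descent and alternating minimization, started from uniform task weights, among solutions with an explicit amount of false connection. Neither more data nor another coupling removes the bad minima. For K fixed generic dependent subspaces of equal dimension at least four, N Gaussian points, any Lipschitz coupling and a small enough noise parameter, we prove that a 1 − o(1) fraction of all K^N labelings occur as the exact connected components of the affinity graph at a local minimum, with probability tending to one as N grows. The same happens on nearly orthogonal arrangements where ℓ₁ minimization makes no false connections.

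## 1. Introduction

Fitting one subspace to data is a non-convex problem, but one that a singular value decomposition solves. When the data occupy several subspaces, the assignment of points must be found as well. A non-convex objective is then useful only if its local minima carry information about that assignment.

Formally, let $S_1,\dots,S_K$ be distinct linear subspaces spanning $\mathbb R^D$, with $K\ge2$ and $\dim S_k=D_k$. The data are the columns of $X=[x_1,\dots,x_N]$, and $X_k$ collects those drawn from $S_k$. We call $X$ *self-expressive* if its columns are nonzero, each $X_k$ spans $S_k$, and each column of $X_k$ is a linear combination of the other columns of $X_k$. The subspaces are *independent* if
$$\Delta=\sum_kD_k-D$$
is zero, and *dependent* otherwise.

Self-expressive methods compute a matrix $Z$ with $X\approx XZ$ and apply spectral clustering to the graph with weights $|Z|+|Z|^\top$. An entry $z_{ij}\ne0$ is a *false connection* if $x_i$ and $x_j$ come from different subspaces. Sparse subspace clustering (SSC) selects $Z$ by its $\ell_1$ norm (Elhamifar & Vidal, 2013), and low-rank representation (LRR) by its nuclear norm (Liu et al., 2013).

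Wang et al. (2015) instead treat the columns of $Z$ as related tasks and couple them through a non-convex Bayesian objective. Their two results concern the limit in which the noise parameter $\nu$ tends to zero. By their Lemma 1, no stationary point makes a false connection if $\Delta=0$. By their Lemma 2, the global minima segment generic data correctly for any $\Delta$, provided the coupling weight $\beta$ is large enough. They leave the local minima for $\Delta>0$ open, while giving reasons to expect that bad ones can be avoided.

It is natural to hope that their Lemma 1 survives when $\Delta$ is small, the angles are large, or the sampling is dense. We show that it does not. Our contributions are:

- A converse to that lemma for every self-expressive data set with $\Delta\ge1$, with a lower bound on the false connections made by descent from uniform task weights at large $\beta$ (Theorem 1).
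- A construction of local minima with prescribed connected components, for densely sampled Gaussian data on suitably linked subspaces of dimension at least four, any Lipschitz coupling and small $\nu$ (Theorem 2).
- Nearly orthogonal examples with $\Delta=1$ on which almost every labeling arises in this way, while SSC makes no false connections (Section 5).

## 2. Limitations of Current Guarantees

**Sparse Subspace Clustering (SSC):** For unit-norm data, Soltanolkotabi & Candès (2012, Theorem 2.5) exclude false connections under a geometric condition. For each $k$, the incoherence of $X_k$ must be smaller than the inradius of the symmetrized convex hull of $X_k$ with any one point removed. The incoherence is at most the largest cosine between two subspaces, and the inradius tends to one under dense uniform sampling. Thus SSC needs only pairwise trivial intersections when data are plentiful.

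Its graph can split a subspace of dimension four or more (Nasihatkon & Hartley, 2011). A merging step repairs this when there are no false connections (Wang et al., 2016), but merging cannot repair a component that mixes subspaces.

**Low-Rank Representation (LRR):** Here independence is sufficient (Liu et al., 2013) and also necessary (Zhang & Xia, 2019, Theorem 8). The latter is the closest precedent for Theorem 1. It concerns one closed-form solution, whereas MTSC learns a separate weighting of the data for each task. We need a quantitative version that holds for every common weighting, together with a proof that the tasks cannot separate.

**Sparse Bayesian Learning (SBL):** Without coupling, MTSC reduces to SBL (Tipping, 2001). The invariances of SBL were studied by Wipf (2011) and developed for subspace clustering by Xin et al. (2017). Wipf & Rao (2005) gave a quadratic inequality that a basic solution must satisfy against every unused dictionary column in order to be a local minimum. We use their inequality, and our Lemma 2 extends it to the coupled objective.

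Each new data point adds one such constraint, which suggests that dense sampling should remove wrong solutions. We know of no earlier result that decides this for a union of subspaces. Theorem 2 shows that wrong solutions persist and can be assembled into nearly any segmentation.

## 3. The Multi-Task Objective

**Single-Task Costs:** Fix $\nu>0$, and let $\bar X_j$ be $X$ with column $j$ replaced by zero. For $\gamma\in[0,\infty)^N$ put
$$\Sigma_j(\gamma)=\nu I+\bar X_j\,\mathrm{diag}(\gamma)\bar X_j^\top,\qquad f_j(\gamma)=x_j^\top\Sigma_j^{-1}x_j+\log\det\Sigma_j,$$
$$z_j(\gamma)=\mathrm{diag}(\gamma)\bar X_j^\top\Sigma_j^{-1}x_j .$$

**Coupling:** The variables of MTSC are two nonnegative $N\times N$ matrices $\Lambda$ and $W$, where each column of $W$ sums to one. Task $j$ receives the variance vector $\gamma^j$ given by
$$\frac1{\gamma^j_l}=\sum_i\frac{w_{ij}}{\lambda_{li}},$$
and column $j$ of $Z$ is $z_j(\gamma^j)$. By the matrix determinant lemma, the objective (16) of Wang et al. (2015) equals, up to the additive constant $ND\log\nu$,
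$$\mathcal L(\Lambda,W)=\sum_jf_j(\gamma^j)+\sum_{l,j}J_{lj}+\rho(W).\tag{1}$$
Here $\rho$ is the coupling penalty, which is $\beta\|W\|_F^2$ in their Lemma 2. With $\psi(t)=t-1-\log t$, the remaining terms are
$$J_{lj}=\sum_iw_{ij}\log\frac{\lambda_{li}}{\gamma^j_l}=\sum_iw_{ij}\,\psi\Big(\frac{\gamma^j_l}{\lambda_{li}}\Big)\ge0.\tag{2}$$

Sparse solutions have zeros in $\Lambda$, so we specify the boundary values. Terms with $w_{ij}=0$ are omitted. If all the remaining $\lambda_{li}$ vanish, then $\gamma^j_l=J_{lj}=0$. If some but not all vanish, then $\gamma^j_l=0$ and $J_{lj}=\infty$. These are the limits obtained by replacing every zero of $\Lambda$ with a common $t\downarrow0$. A *local minimum* is a point of finite value that minimizes $\mathcal L$ over a neighborhood in this closed domain.

## 4. Analysis

We begin with arbitrary data and strong coupling. All proofs are in the supplementary material. Let $W^0$ be the matrix with every entry equal to $1/N$.

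**Definition 1 (Reachable Pair).** *A pair $(\Lambda,W)$ is reachable from $\Lambda^0$ if it is obtained from $(\Lambda^0,W^0)$ by finitely many moves during which $\mathcal L$ never exceeds $\mathcal L(\Lambda^0,W^0)$. A move replaces $\Lambda$, replaces $W$, or follows a continuous path in both.*

This covers gradient flow and monotone alternating updates of any step length. It even covers exact global minimization over each block in turn.

Let $\mathcal E(Z)$ be the sum of $|z_{ij}|$ over all false connections. Let $\mu$ be the largest absolute entry of the matrices $X_k^+X_l$ with $k\ne l$, where $X_k^+$ is the pseudoinverse. If $\Delta\ge1$, the subspaces are not mutually orthogonal, so $\mu>0$.

**Theorem 1.** *Let $X$ be self-expressive with $\Delta\ge1$, and let $\rho(W)=\beta\|W\|_F^2$. Fix $\theta\in(0,1)$ and a matrix $\Lambda^0$ with positive entries. There are $\beta_0,\nu_0>0$, depending only on $X,\Lambda^0,\theta$, such that for all $\beta\ge\beta_0$ and $0<\nu\le\nu_0$, every pair reachable from $\Lambda^0$ satisfies*
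$$\mathcal E(Z)\ge(1-\theta)\,\Delta/\mu .\tag{3}$$
*Moreover, $\mathcal L$ has a local minimum that satisfies (3).*

Neither $\beta_0$ nor the bound depends on $\nu$, so the failure persists as $\nu\to0$. Consequently there is no self-expressive data set with $\Delta\ge1$ on which the conclusion of Lemma 1 of Wang et al. (2015) holds for all couplings. The obstruction appears at large $\beta$, which is also what their Lemma 2 asks for.

One might respond by lowering $\beta$, redesigning $\rho$, or collecting more data. The next result shows that wrong local minima remain in all three cases.

**Definition 2 (Gaussian Subspace Model).** *The subspaces are fixed, each has dimension at least four, and none contains another. Each $X_k$ has $n$ columns with a fixed nondegenerate centered Gaussian law on $S_k$, and all $N=Kn$ columns are independent. Afterwards the columns may be multiplied by arbitrary nonzero scalars.*

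The last provision includes uniform sampling from the unit spheres of the subspaces.

**Definition 3 (Admissible Partition).** *A short circuit is a dependent subfamily of $S_1,\dots,S_K$ with the fewest possible members. A subfamily $Q$ is linked if it is connected under the relation of lying in a common short circuit contained in $Q$. In particular, a single subspace is linked. A partition of $\{1,\dots,N\}$ is $\delta$-admissible if each class takes either no indices or at least $\delta n$ indices from each $X_k$, and the subspaces that it meets form a linked family.*

The true segmentation is admissible. So is any refinement of it into large classes, and so is any balanced mixture of a linked family. We call a class *mixed* if it meets more than one subspace.

**Theorem 2.** *In the Gaussian subspace model, fix $\delta>0$ and choose a $\delta$-admissible partition before drawing the data. With probability $1-o(1)$ as $n\to\infty$, uniformly over the partition, there is $\nu_0(X)>0$ with the following property. For every $0<\nu\le\nu_0$ and every Lipschitz $\rho$, the objective $\mathcal L$ has a local minimum whose affinity graph has exactly the chosen classes as its connected components. At this minimum, all but $o(N)$ of the columns in mixed classes contain a false connection.*

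Every dependent arrangement contains a short circuit, so every dependent arrangement in this model has wrong local minima. When the whole arrangement is linked, much more is true.

**Corollary 1.** *In the Gaussian subspace model, suppose that $\{S_1,\dots,S_K\}$ is linked. This holds for generic subspaces of a common dimension $d$ with $4\le d<D<Kd$. With probability $1-o(1)$, for all sufficiently small $\nu$ and every Lipschitz $\rho$, a $1-o(1)$ fraction of the $K^N$ labelings of the points are the component labelings of local minima of $\mathcal L$.*

Spectral clustering of a graph with exactly $K$ components returns those components (von Luxburg, 2007). A typical labeling has segmentation error $1-1/K-o(1)$. Thus a local minimum can give a perfectly block-diagonal affinity, with the right number of connected blocks, and be no better than a random guess.

The construction uses nearly flat bases. The points that violate the inequality of Wipf & Rao (2005) for a given basis form a cone. We find bases for which this cone lies within angle $O(n^{-5/4})$ of a hyperplane, so it usually contains no other sample. Only three vectors in each subspace need to be special. The others can be prescribed, which lets us control the graph.

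## 5. Examples

**Nearly Orthogonal Subspaces:** Let $K\ge3$ and $d\ge4$. Let $p_1,\dots,p_K$ be the unit vertices of a centered regular simplex in $\mathbb R^{K-1}$. Let $S_k$ be spanned by $p_k$ and $d-1$ further coordinate vectors used by no other subspace. Then $D=Kd-1$ and $\Delta=1$, and the largest cosine between two subspaces is $1/(K-1)$.

The whole family is a short circuit, so Corollary 1 applies to uniform samples from the unit spheres. On the same data, the theorem quoted in Section 2 shows that SSC makes no false connections with probability $1-o(1)$.

**The Original Simulation Geometry:** One experiment of Wang et al. (2015) uses $D=26$, $d=13$ and $K=4$, so $\Delta=26$. For uniform unit vectors, $(d/n)X_kX_k^\top$ tends to the projector onto $S_k$. Hence $\mu\le(1+o(1))d/n$, and
$$\frac{\Delta}{\mu N}\ge(1-o(1))\frac{\Delta}{Kd}=\frac12-o(1).$$
At sufficiently large $\beta$, the bound (3) therefore forces a false $\ell_1$ mass of nearly $1/2$ per column on average. Corollary 1 also applies to this geometry. Both statements concern large $n$, and neither contradicts the reported experiments.

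## 6. Conclusions

Independence is the exact limit of the guarantee that MTSC makes no false connections at any stationary point for any coupling. Past this limit, strong coupling traps descent from uniform weights. On linked arrangements with dense Gaussian data, the local minima realize almost every labeling.

We have not bounded the basins of the minima in Theorem 2, and that theorem does not treat subspaces of dimension below four. A well-initialized algorithm with moderate $\beta$ may still succeed. In the setting of Corollary 1, a proof of its success would have to use more than local optimality.

---

# Supplementary Material

Throughout, $|\cdot|$ denotes the Euclidean norm of a vector.

## A. Proof of Theorem 1

For a variance vector $\gamma$ shared by all tasks, put $F(\gamma)=\sum_jf_j(\gamma)$ and $\Sigma(\gamma)=\nu I+X\,\mathrm{diag}(\gamma)X^\top$.

**Lemma 1.** *There is $M_0$, depending only on $X$, such that $F\ge-M_0$. For each $R$ there is $M$, depending only on $X$ and $R$, such that $F(\gamma)\le R$ implies $M^{-1}I\preceq\Sigma_j(\gamma)\preceq\Sigma(\gamma)\preceq MI$ for all $j$.*

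*Proof.* Put $h_j=x_j^\top\Sigma^{-1}x_j$ and $t_j=1-\gamma_jh_j=\det\Sigma_j/\det\Sigma\in(0,1]$. The Sherman–Morrison formula gives
$$f_j=\frac{h_j}{t_j}+\log t_j+\log\det\Sigma\ \ge\ \frac{h_j}{2t_j}+\log h_j+\log\det\Sigma,$$
where we used $h/(2t)+\log t\ge1+\log(h/2)\ge\log h$.

Let $\sigma_1\ge\dots\ge\sigma_D$ be the eigenvalues of $\Sigma$. Choose $c>0$ with $XX^\top\succeq NcI$ and $|x_j|^2\ge c$ for all $j$. Then $\sum_jh_j\ge Nc\sum_a\sigma_a^{-1}$, so some $h_j$ is at least $c/\sigma_D$. Every $h_j$ is at least $c/\sigma_1$. Since $D\ge2$,
$$F\ge\frac12\sum_jh_j\Big(\frac1{t_j}-1\Big)+N\log c+\sum_a\Big(\frac{Nc}{2\sigma_a}+n_a\log\sigma_a\Big),$$
where $n_1=1$, $n_D=N-1$, and $n_a=N$ otherwise.

The first sum is nonnegative. Each term of the last sum is bounded below and diverges as $\sigma_a\to0$ or $\infty$. Thus $F$ is bounded below, and $F\le R$ bounds every $\sigma_a$ above and away from zero. It then bounds each $h_j$, and hence each $t_j$, away from zero. Finally, $\Sigma_j\preceq\Sigma$ and $\det\Sigma_j=t_j\det\Sigma$ bound the least eigenvalue of $\Sigma_j$ from below. ∎

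We also need a comparison. If $t\ge1$ and $\gamma/t\le\gamma^j\le t\gamma$ for every $j$, then $\Sigma_j(\gamma^j)\preceq\Sigma_j(t\gamma)\preceq t^2\Sigma_j(\gamma^j)$. Therefore
$$\sum_jf_j(\gamma^j)\ge F(t\gamma)-2ND\log t.\tag{4}$$

**Step 1: A set that descent cannot leave.** Since $\|W\|_F^2=1+\|W-W^0\|_F^2$, we may take $\rho(W)=\beta\|W-W^0\|_F^2$. Self-expressiveness gives $\mathrm{rank}\,\bar X_j=D$. Hence $R=\sup_{0<\nu\le1}\mathcal L(\Lambda^0,W^0)$ is finite, and it does not depend on $\beta$. For $\nu\le1$ and $0<\epsilon\le1/2$, define
$$\mathcal T=\{(\Lambda,W):\ \mathcal L\le R,\ \ \max_{i,j}|Nw_{ij}-1|\le\epsilon\}.$$

Take $(\Lambda,W)\in\mathcal T$, and let $\bar\gamma$ be the common variance vector of $(\Lambda,W^0)$. Then
$$\bar\gamma/(1+\epsilon)\le\gamma^j\le\bar\gamma/(1-\epsilon).\tag{5}$$
By (4) with $t=2$,
$$F(2\bar\gamma)+\sum_{l,j}J_{lj}\le R':=R+2ND\log2.\tag{6}$$
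All weights are at least $1/(2N)$. So each row of $\Lambda$ is either zero or positive, and in a positive row (2) gives $\psi(\gamma^1_l/\lambda_{li})\le2N(R'+M_0)$. Every column of $\Lambda$ is therefore within a factor $t_0$ of $\gamma^1$, where $t_0$ depends only on $X$ and $R$.

For any other weight matrix $W'$, the variance vectors of $(\Lambda,W')$ are harmonic means of these columns. They are also within a factor $t_0$ of $\gamma^1$, so (4) gives
$$\mathcal L(\Lambda,W')\ge-M_0-2ND\log t_0+\beta\|W'-W^0\|_F^2 .$$
Choose a positive $\beta_0\ge(2N/\epsilon)^2(R+M_0+2ND\log t_0)$. For $\beta\ge\beta_0$ we obtain
$$(\Lambda,W)\in\mathcal T\ \text{ and }\ \mathcal L(\Lambda,W')\le R\quad\Longrightarrow\quad\max_{i,j}|Nw'_{ij}-1|\le\epsilon/2.\tag{7}$$

The initial pair lies in $\mathcal T$. A move that replaces $\Lambda$ stays in $\mathcal T$ by definition, and one that replaces $W$ stays there by (7). Taking $W'=W$ in (7) shows that $\max|Nw_{ij}-1|$ takes no value in $(\epsilon/2,\epsilon]$ on $\{\mathcal L\le R\}$. Hence a continuous move cannot leave $\mathcal T$ either.

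**Step 2: A local minimum in this set.** Let $M$ be the constant of Lemma 1 for $R'$. By (6), $\bar\gamma$ is bounded on $\mathcal T$, and hence so is $\Lambda$.

Where all weights are at least $1/(2N)$, the vectors $\gamma^j$ are continuous. There each $J_{lj}$ is nonnegative, continuous at positive rows and zero at zero rows, and it tends to infinity at all other rows. So $\mathcal L$ is lower semicontinuous on this region, and $\mathcal T$ is compact.

By (7), a minimizer of $\mathcal L$ over $\mathcal T$ satisfies the constraint on $W$ strictly. Every nearby point lies in $\mathcal T$ or has value above $R$, so the minimizer is a local minimum.

**Step 3: False connections throughout this set.** On $\mathcal T$, Lemma 1 gives $\Sigma_j(\gamma)\succeq(4M)^{-1}I$ whenever $\bar\gamma/2\le\gamma\le2\bar\gamma$. On that convex set, $z_j$ is therefore Lipschitz with a constant depending only on $X$ and $M$. Let $\bar Z$ have columns $z_j(\bar\gamma)$. By (5),
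$$|\mathcal E(Z)-\mathcal E(\bar Z)|\le C\epsilon,\tag{8}$$
with $C$ independent of $\epsilon,\nu,\beta$.

Put $\Sigma=\Sigma(\bar\gamma)$ and $H=\mathrm{diag}(\bar\gamma)X^\top\Sigma^{-1}X$, with blocks $H^{lk}$ indexed by subspaces. Then
$$XH=X-\nu\Sigma^{-1}X,\qquad \mathrm{tr}\,H=D-\nu\,\mathrm{tr}\,\Sigma^{-1}.$$
Multiply block column $k$ of the first identity by $X_k^+$ and take the trace. Because $H^{kk}X_k^+X_k=H^{kk}$,
$$\mathrm{tr}\,H^{kk}+\sum_{l\ne k}\mathrm{tr}(X_k^+X_lH^{lk})=D_k-\nu\,\mathrm{tr}(\Sigma^{-1}X_kX_k^+).$$
Summing over $k$ and using $\Sigma\succeq(2M)^{-1}I$ yields
$$\mu\,\mathcal E(H)\ \ge\ \sum_k\sum_{l\ne k}\mathrm{tr}(X_k^+X_lH^{lk})\ \ge\ \Delta-2M\nu\sum_kD_k .$$
For $i\ne j$, Sherman–Morrison gives $\bar z_{ij}=H_{ij}/t_j$ with $0<t_j\le1$. Hence $\mathcal E(\bar Z)\ge\mathcal E(H)$. Together with (8), this proves (3) on all of $\mathcal T$ once $\epsilon$ and $\nu_0$ are small enough. ∎

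## B. Stable Supports Give Local Minima

Suppose that $t=\sum_ic_ib_i$, where the $b_i$ are linearly independent and every $c_i\ne0$. Define the *ratio vector* $r(x)$ of a point $x$ in their span by $x=\sum_ir_i(x)\,c_ib_i$, and put
$$q(r)=|r|^2-\Big(\sum_ir_i\Big)^2 .$$
If $r$ has at most $D$ coordinates and the coordinates of $r^0$ sum to zero, then
$$|r-r^0|<\frac{|r^0|}{1+\sqrt D}\quad\Longrightarrow\quad q(r)>0.\tag{9}$$
Indeed, $|\sum_ir_i|\le\sqrt D\,|r-r^0|<|r^0|-|r-r^0|\le|r|$.

A set $B\not\ni j$ is a *stable support* for $j$ if:

- its points are linearly independent and represent $x_j$ with all coefficients nonzero;
- $q(r(x_l))>0$ for every $l\notin B\cup\{j\}$ such that $x_l$ lies in their span.

The second condition is the inequality of Wipf & Rao (2005). Stability is unchanged by rescaling the data points.

**Lemma 2.** *Suppose that every $j$ has a stable support $B_j$. There is $\nu_0>0$ such that, for $0<\nu\le\nu_0$ and every Lipschitz $\rho$, the objective $\mathcal L$ has a local minimum at which column $j$ of $Z$ has support exactly $B_j$ for all $j$.*

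*Proof.* **One task.** Write $x_j=\sum_{i\in B_j}c_ix_i$, and let $V$ be the span of these points. For $\gamma$ positive on $B_j$ and zero elsewhere, $f_j(\gamma)-(D-|B_j|)\log\nu$ extends smoothly to $\nu=0$. There it equals a constant plus $\sum_i(c_i^2/\gamma_i+\log\gamma_i)$, which has a nondegenerate minimum at $\gamma_i=c_i^2$.

For small $\nu$, the implicit function theorem gives a nearby nondegenerate minimum $\hat\gamma^j$ on this face. As $\nu\to0$, the entries of $z_j(\hat\gamma^j)$ on $B_j$ tend to the $c_i$. Its support is therefore exactly $B_j$ for small $\nu$.

For $l\notin B_j\cup\{j\}$,
$$\partial f_j/\partial\gamma_l=x_l^\top\Sigma_j^{-1}x_l-(x_l^\top\Sigma_j^{-1}x_j)^2 .$$
At $\hat\gamma^j$ this tends to $q(r(x_l))>0$ if $x_l\in V$, and to $+\infty$ otherwise. For small $\nu$ the second-order sufficient conditions hold in all coordinates other than $\gamma_j$, on which $f_j$ does not depend. Hence $\hat\gamma^j$ is a local minimum of $f_j$ on the orthant, whatever value we give its $j$th coordinate.

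**All tasks.** Fix such a $\nu$. Choose $L$ with $|\rho(W)-\rho(I)|\le L\sum_j\sum_{i\ne j}w_{ij}$. Let $\lambda_*=1+\max_{l\ne j}\hat\gamma^j_l$, and choose $\lambda^*>\lambda_*$ with $\psi(\lambda^*/\lambda_*)>L$. Set $\hat\gamma^j_j=\lambda^*$, and let $\hat\Lambda$ have columns $\hat\gamma^j$. We claim that $(\hat\Lambda,I)$ is a local minimum. All the terms $J_{lj}$ vanish there.

Suppose instead that a sequence $(\Lambda,W)\to(\hat\Lambda,I)$ has smaller values. We first show that $\gamma^j\to\hat\gamma^j$. This needs proof because a small weight on a very small $\lambda_{li}$ can change a harmonic mean.

We always have $\gamma^j_l\le\lambda_{lj}/w_{jj}$, which settles the coordinates outside $B_j\cup\{j\}$. For $l\in B_j\cup\{j\}$, finiteness of $\mathcal L$ gives $\gamma^j_l>0$, and we put
$$\tau_{lj}=\log\frac{\lambda_{lj}}{w_{jj}\gamma^j_l}\ge0 .$$
Since $\lambda_{li}\ge w_{ij}\gamma^j_l$ for all $i$,
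$$J_{lj}\ge w_{jj}\tau_{lj}+\sum_iw_{ij}\log w_{ij}=w_{jj}\tau_{lj}-o(1).$$
On a bounded set of variance vectors there is $c\in(0,1)$ such that, for $l\ne j$,
$$\gamma_l\frac{\partial f_j}{\partial\gamma_l}\le\gamma_l\,x_l^\top\Sigma_j^{-1}x_l\le\frac{\gamma_l|x_l|^2}{\nu+\gamma_l|x_l|^2}\le1-c.$$
Multiplying each coordinate $l\in B_j\cup\{j\}$ of $\gamma^j$ by $e^{\tau_{lj}}$ therefore raises $f_j$ by at most $(1-c)\sum_l\tau_{lj}$. The resulting vector tends to $\hat\gamma^j$. Since $w_{jj}\to1$, we get
$$0>\mathcal L(\Lambda,W)-\mathcal L(\hat\Lambda,I)\ge\frac c2\sum_{l,j}\tau_{lj}-o(1).$$
Thus every $\tau_{lj}\to0$, and $\gamma^j\to\hat\gamma^j$.

Eventually, then, $f_j(\gamma^j)\ge f_j(\hat\gamma^j)$ for all $j$, and
$$J_{jj}\ge\sum_{i\ne j}w_{ij}\,\psi(\gamma^j_j/\lambda_{ji})\ge L\sum_{i\ne j}w_{ij}.$$
Summing over $j$ gives $\mathcal L(\Lambda,W)\ge\mathcal L(\hat\Lambda,I)$, a contradiction. ∎

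## C. Nearly Flat Bases

Put $\varepsilon=n^{-5/4}$ and $u=(\tfrac12,-\tfrac12,0,\dots,0)$. The probability bound in the next lemma does not depend on the conditioning of the prescribed vectors. This will permit a union bound over all tasks.

**Lemma 3.** *Fix $d\ge4$ and $\delta,\kappa\in(0,1)$. There is $C=C(d,\delta,\kappa)$ for which the following holds. Let $t,v_4,\dots,v_d$ be linearly independent vectors in a $d$-dimensional Euclidean space $S$, with span $A$. Let $I$ be an arc of length $\delta$ on the unit circle of the plane $A^\perp$. Draw at most $n$ independent standard Gaussian points in $S$, of which at least $\delta n$ are marked in advance.*

*With probability at least $1-Cn^{-5/4}$, there are $g\in I$ and marked points $y_1,y_2,y_3$ such that $(y_1,y_2,y_3,v_4,\dots,v_d)$ is a basis with these properties.*

*(a) The absolute coefficients of $t$ lie between two positive numbers determined by $t$ and the $v_i$.*

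*(b) For all $x\in S$, the ratio vector with respect to $t$ is*
$$r(x)=a\Big(\frac{\langle g,x\rangle}{\varepsilon}\,\tilde u+b(x)\Big),\qquad|\tilde u-u|\le\kappa,\qquad|b(x)|\le C|x|,$$
*where $a\ne0$ is determined by $t$ and the $v_i$.*

*(c) Every other drawn point $x$ satisfies $|b(x)|<\kappa|\langle g,x\rangle|/\varepsilon$.*

*Proof.* All constants depend only on $d,\delta,\kappa$, and we may assume that $n$ is large.

**Normalization.** Consider the $d-2$ coordinate functionals of the basis $(t,v_4,\dots,v_d)$ of $A$. A union bound for a random unit vector shows that some unit $e\in A$ satisfies $|\varphi(e)|\ge c\|\varphi\|$ for each such functional $\varphi$. Rescale $t$ and the $v_i$ so that $e=t-\sum_iv_i$. The new coordinate functionals have norm at most $1/c$. Undoing the rescaling multiplies all ratio vectors by a fixed scalar, which is the factor $a$ in (b).

**A template.** For a unit vector $g\in A^\perp$, let $f$ be its rotation by a right angle in that plane. Set
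$$y_1^g=f+\varepsilon g,\qquad y_2^g=f-\varepsilon g,\qquad y_3^g=e-2f,$$
and let $Y_g=[y_1^g,y_2^g,y_3^g,v_4,\dots,v_d]$. This matrix is invertible, and
$$Y_g^{-1}t=\mathbf 1,\qquad Y_g^{-1}g=u/\varepsilon,\qquad Y_g^{-1}f=(\tfrac12,\tfrac12,0,\dots,0).$$
By the normalization, $Y_g^{-1}$ has norm $O(1)$ on $g^\perp$.

For a small constant $\eta\le1/2$ and $i=1,2,3$, define the regions
$$R_i(g)=\{y:\ |y-y_i^g|\le\eta,\ \ |\langle g,y-y_i^g\rangle|\le\eta\varepsilon\}.$$
They are disjoint, and each has Gaussian measure $\Theta(\varepsilon)$.

If $y_i\in R_i(g)$ for each $i$, the resulting matrix is $Y=Y_g(\mathrm{Id}+G)$ with $\|G\|=O(\eta)$. The coefficient vector of $t$ is then $\mathbf 1+O(\eta)$. Hence $r(x)=(\mathrm{Id}+G')Y_g^{-1}x$ with $\|G'\|=O(\eta)$. For small enough $\eta$, this proves (a) and (b), with
$$\tilde u=(\mathrm{Id}+G')u,\qquad b(x)=(\mathrm{Id}+G')Y_g^{-1}\big(x-\langle g,x\rangle g\big),\qquad|b(x)|\le C_1|x|.$$

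Say that $x$ *blocks* $g$ if $|\langle g,x\rangle|\le\max(4,C_1/\kappa)\,\varepsilon|x|$. A point that does not block $g$ satisfies the inequality in (c). A Gaussian point blocks a given $g$ with probability $O(\varepsilon)$, and every point of $R_i(g)$ blocks $g$.

**Many candidates.** Choose five subarcs of $I$, each of length $\delta/10$, at mutual distances at least $\delta/10$. Place a grid of spacing $10\varepsilon$ in each. The projection of $R_i(g)$ onto $A^\perp$ lies within angle $3\varepsilon$ of the line through $f$. So the regions belonging to different grid directions are disjoint.

Call a grid direction *occupied* if each of its three regions contains a marked point. Splitting the marked points into three groups shows that this has probability $\Omega((n\varepsilon)^3)$. Each subarc thus has $\Omega(n^3\varepsilon^2)=\Omega(\sqrt n)$ occupied directions in expectation.

Occupancy counts of disjoint regions are negatively associated. So are increasing functions of disjoint sets of these counts, and Chernoff bounds hold for sums of negatively associated indicators (Dubhashi & Ranjan, 1998). Hence every subarc has at least $c_1\sqrt n$ occupied directions, for a constant $c_1>0$, except with probability $e^{-\Omega(\sqrt n)}$.

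**An unblocked candidate.** If $x$ blocks directions in two different subarcs, then the projection of $x/|x|$ onto $A^\perp$ has length $O(\varepsilon)$. The probability that any drawn point does this is $O(n\varepsilon^2)=O(n^{-3/2})$.

Suppose that neither exceptional event occurs, but that the conclusion of the lemma fails. Then each occupied direction has a *witness*: three points in its three regions and a fourth point that blocks it. All four points block that direction, so witnesses from different subarcs are disjoint. There are therefore at least $(c_1\sqrt n)^5$ choices of one grid direction from each subarc that admit five disjoint witnesses.

Without any conditioning, independence of the points bounds the expected number of such choices by
$$O\big(\varepsilon^{-5}(n\varepsilon)^{20}\big)=O(n^{5/4}).$$
By Markov's inequality, this case has probability $O(n^{5/4}/n^{5/2})=O(n^{-5/4})$. ∎

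## D. Proofs of Theorem 2 and Corollary 1

Since stability is invariant under rescaling, we may use the unscaled Gaussian data. Give each $S_k$ the inner product in which its law is standard. We apply Lemma 3 with $\kappa=1/(10D^2)$ and with $\delta_1=\min(\delta/2,1/K)$ in place of $\delta$.

A *cell* is a nonempty intersection of a class with the index set of some $X_k$. Its first index is its *hub*. There are at most $K/\delta$ cells.

### Step 1: Every point has a stable support in its own cell

Let $j$ lie in a cell of $X_k$. Condition on $t=x_j$ and on the first $D_k-3$ other points of the cell, which serve as $v_4,\dots,v_{D_k}$. Apply Lemma 3 to the remaining points of $X_k$, marking those in the cell.

By (b) and (c), the ratio vector of each unused point of $X_k$ is a nonzero multiple of a vector within $2\kappa$ of $u$. So it has $q>0$ by (9). Almost surely no point from another subspace lies in $S_k$, and the basis is therefore a stable support.

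We call it an *inner support*. Because $D_k\ge4$, it contains the hub unless $j$ is the hub. By a union bound, all points have inner supports with probability $1-O(n^{-1/4})$.

### Step 2: A given point can be joined across a short circuit

Let $j$ belong to a mixed class $T$. Take a short circuit that contains the subspace of $x_j$ and consists of subspaces met by $T$. Relabel it as $S_1,\dots,S_m$, with $x_j\in S_1$.

We show that, with probability $1-o(1)$, the point $j$ has a stable support in $T$ that contains the hubs of $T$ in $X_2,\dots,X_m$. We call this a *cross support*.

**Construction.** Put
$$U=S_2\oplus\dots\oplus S_m,\qquad V=S_1+U,\qquad P=S_1\cap U,\qquad s=\dim P\ge1 .$$
Every proper subfamily of the circuit is independent. Hence every nonzero vector of $P$ has a nonzero component in each of $S_2,\dots,S_m$. We choose the part $B^1$ of the support in $X_1$ according to the value of $s$.

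- If $s\ge2$, let $B^1$ consist of the first $D_1-s$ points other than $j$ in the cell of $j$, and let $E$ be their span. Almost surely $S_1=E\oplus P$, and $x_j=\sum_{i\in B^1}c_ix_i+p$ with all $c_i\ne0$ and $0\ne p\in P$. Set $\zeta=1$.
- If $s=1$, fix a nonzero $p\in P$ and a complement $E$ of $P$ in $S_1$. Apply Lemma 3 in $S_1$ with $t=x_j$ and $v_4=p$. The remaining $v_i$ are the first $D_1-4$ other points of the cell. This gives a set $B^1$ of $D_1-1$ points of the cell with $x_j=\sum_{i\in B^1}c_ix_i+\zeta p$.

Write $p=p_2+\dots+p_m$ with $0\ne p_k\in S_k$. For $2\le k\le m$, apply Lemma 3 in $S_k$ with $t=p_k$, taking the first $D_k-3$ points of the cell of $T$ as the $v_i$. Let $A_k$ be the span of these $D_k-2$ prescribed vectors. The arcs $I_k$ are chosen below. We obtain directions $g_k$ and bases $B^k\subset T$ that contain the hubs.

The set $B=B^1\cup\dots\cup B^m$ is a basis of $V$, and $x_j$ has no zero coefficient in it. Let $\mathcal K$ be the set of $k$ for which Lemma 3 was used. Thus $\mathcal K=\{2,\dots,m\}$ if $s\ge2$, and $\mathcal K=\{1,\dots,m\}$ if $s=1$.

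Condition on $x_j$ and on the finitely many prescribed data points. For the rest of this step, constants may depend on their values, but not on $n$. By (a), $|\zeta|$ is bounded above and below by positive constants. It remains to check $q>0$ at the unused points in $V$.

**Points of $X_k$ with $k\in\mathcal K$.** For $k\ge2$ and $x\in S_k$, the ratio vector in $B$ is the one from Lemma 3, divided by $\zeta$ and padded with zeros. For $k=1\in\mathcal K$, it is obtained by copying the coordinate belonging to $p$ into all positions of $B\setminus B^1$.

The padding and copying maps have norm at most $\sqrt D$. Each sends $u$ to a vector $u_k$ with entries $\pm\frac12$ at two positions of $B^k$ and zeros elsewhere. By (b) and (c), the ratio vector of an unused point is a nonzero multiple of a vector within $2\kappa\sqrt D$ of $u_k$. So (9) applies.

**A criterion for the other points.** Let $\pi_1,\dots,\pi_m$ be the projections of $V=E\oplus S_2\oplus\dots\oplus S_m$. Apply (b) to $\pi_kx$ for each $k\in\mathcal K$. If $s\ge2$, the ratio map on $E$ is bounded by a constant. For all $x\in V$ we obtain
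$$r(x)=\sum_{k\in\mathcal K}\omega_k\tilde u_k+O(|x|),\qquad|\tilde u_k-u_k|\le\kappa\sqrt D,$$
where $|\omega_k|$ is at least a positive constant times $|\langle g_k,\pi_kx\rangle|/\varepsilon$.

The vector $r^0=\sum_k\omega_ku_k$ has coordinate sum zero and norm $|\omega|/\sqrt2$. Since $m\le D$, we have $|r(x)-r^0|\le\kappa D|\omega|+O(|x|)$. By (9) and the choice of $\kappa$, there is a constant $C_2$ such that
$$|\langle g_k,\pi_kx\rangle|>C_2\,\varepsilon|x|\ \text{ for some }k\in\mathcal K\quad\Longrightarrow\quad q(r(x))>0.\tag{10}$$

**Points of $X_l$ with $l\notin\mathcal K$.** If $S_l\not\subset V$, its points almost surely avoid $V$. Suppose that $S_l\subset V$. We claim that
$$\pi_k(S_l)\not\subset\mathrm{span}(p_k)\quad\text{for some }k\ge2.\tag{11}$$

If $l=1$, then $s\ge2$ and $\pi_2$ is injective on $P$, so (11) holds. Otherwise $S_l$ is outside the circuit. If (11) failed, then, because $p_2+\dots+p_m\in S_1$,
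$$S_l\subset S_1+\mathrm{span}(p_2,\dots,p_m)=S_1+\mathrm{span}(p_2,\dots,p_{m-1}).$$
For $m=2$ this says $S_l\subset S_1$, which is excluded. For $m\ge3$, the space $S_1+\mathrm{span}(p_2,\dots,p_{m-2})$ has codimension at most one in the right-hand side, so it meets $S_l$ nontrivially. Then $S_l,S_1,\dots,S_{m-2}$ is a dependent family with $m-1$ members. This contradicts the minimality of $m$ and proves (11).

For each such $l$, fix an index $k(l)$ as in (11). The prescribed points of $X_{k(l)}$ are independent of $p_{k(l)}$, and together with it they span a proper subspace of $S_{k(l)}$. Hence almost surely $\pi_{k(l)}(S_l)\not\subset A_{k(l)}$. It follows that the functional $x\mapsto\langle g,\pi_{k(l)}x\rangle$ vanishes on $S_l$ for at most two unit vectors $g\in A_{k(l)}^\perp$.

Each circle has at most $2K$ such exceptional directions. Choose $I_k$ to be a closed arc of length $\delta_1$ that avoids them. This choice depends only on the conditioned points. By compactness, each of the functionals has norm at least a positive constant throughout the relevant arc.

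Given the conditioning, the unused points of $X_l$ are independent of $g_{k(l)}$. Each therefore fails the hypothesis of (10) with probability $O(\varepsilon)$. The total conditional failure probability is $O(n\varepsilon)=O(n^{-1/4})$.

This holds for almost every value of the conditioned points. Their joint law does not depend on $n$, so dominated convergence makes the unconditional failure probability $o(1)$. The bound depends only on the model, $\delta$, the circuit and the subspace of $x_j$. It is therefore uniform over $j$ and over admissible partitions.

### Step 3: Assembling the graph

In a class that is not mixed, give every point its inner support. Every other point is then adjacent to the hub.

In a mixed class, choose a rooted spanning tree on its linked family of subspaces. Each edge lies in a short circuit contained in that family. Assign to each non-root subspace such a circuit containing it and its parent, and to the root any such circuit containing it. Give each point a cross support for its assigned circuit if one exists, and its inner support otherwise.

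There are at most $K/\delta$ hubs, so with probability $1-o(1)$ all hubs in mixed classes receive cross supports. They are then connected along the trees. Every other point is adjacent to a hub of its class, whichever kind of support it has. No support leaves its class. Lemma 2 now gives a local minimum whose components are exactly the classes.

The expected number of points in mixed classes without a cross support is $o(N)$. By Markov's inequality, their number is $o(N)$ with probability $1-o(1)$. Every cross support contains a false connection, which completes the proof of Theorem 2. ∎

### Proof of Corollary 1

Take $\delta=1/(2K)$. By Chernoff's bound, a $1-o(1)$ fraction of all labelings are $\delta$-admissible. Theorem 2 is uniform over these, so the expected fraction of labelings for which its conclusion fails is $o(1)$. By Markov's inequality, this fraction is $o(1)$ with probability $1-o(1)$. There are finitely many labelings, so a single $\nu_0(X)>0$ serves all the successful ones.

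For generic subspaces of dimension $d$ with $d<D<Kd$, put $m=\lfloor D/d\rfloor+1$, so that $2\le m\le K$. Any $m-1$ of the subspaces are independent and any $m$ are dependent. Every subfamily of size $m$ is thus a short circuit, and the whole family is linked. ∎
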